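# Nearly matching necessary and sufficient conditions for the restricted inf-sup property with independent random tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CORSING method computes an $s$-sparse approximation to the solution of a weak problem from $N$ trial functions and $m$ independently drawn test functions. Its analysis rests on the uniform restricted inf-sup property (RISP), so far obtained from bounds on the local $a$-coherence. For well-posed problems and Riesz bases, we replace these bounds by a deterministic condition that is sufficient and nearly necessary, for each individual problem and each sampling distribution. The two directions differ by two logarithmic factors, by constants depending on the conditioning, and by a factor two in the sparsity. Sampling distributions that are optimal up to these losses are described by a convex program. We then consider coercive one-dimensional advection-diffusion-reaction equations with bounded measurable coefficients, hierarchical trial functions and sine tests. For fixed conditioning, $s^2$ tests suffice for the RISP, up to logarithms. For $N\gtrsim s^4$, there is a diffusion coefficient with values in $[1,3]$ for which every sampling distribution needs order $s^2$ tests.

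## 1. Introduction

In compressed solving (CORSING), a Petrov-Galerkin system is assembled for a few randomly drawn test functions and is solved under a sparsity constraint. Brugiapaglia, Nobile, Micheletti and Perotto [5] showed that the error is controlled by the best $s$-term error once the reduced system satisfies an inf-sup condition on sparse trial functions, the uniform RISP. Their main theorem [5, Theorem 3.10] gives this property with probability $1-\varepsilon$, under a truncation condition, when

$$m\gtrsim s\,\|\boldsymbol\nu^{N,M}\|_1\,[\,s\log(eN/s)+\log(s/\varepsilon)\,].$$

Here $\boldsymbol\nu^{N,M}$ bounds the local $a$-coherence of the first $M$ tests, and the tests are drawn proportionally to it. They conjectured that linear growth in $s$ is enough. They also left open the best choice of the sampling distribution, and the case of oscillatory coefficients, which can spoil the coherence [5, Remark 4.8 and Section 6]. This paper addresses the last two questions.

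**Comparison with other results.** Brugiapaglia, Dirksen, Jung and Rauhut [4] proved the conjectured linear growth. Up to conditioning constants, they need $s\|\boldsymbol\nu\|_1\log^2(s\|\boldsymbol\nu\|_1)\log(eN)$ tests, which extends the bound of Haviv and Regev [8]. For unitary matrices with entries of equal modulus, Burstein, Iosevich and Krause [6] recently obtained $s\log(2s)\log(2eN/s)$ rows. This matches the lower bound of [3] for Walsh matrices. These results give two-sided norm estimates, whereas the RISP is one-sided.

All of them depend on the largest entry in each row of the matrix being sampled. So do the variable-density results in [2, 7, 9]. Other sufficient conditions use generalized Christoffel functions [1] or, for one-sided estimates, small-ball probabilities [10]. To our knowledge, no earlier condition for the sparse problem comes with a converse valid for every matrix and every sampling distribution. The loss can be a power of $N$: in Section 4 the coherence bounds ask for at least order $s\sqrt N$ tests, while $s^2$ tests suffice up to logarithms.

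**Main contributions of the paper.** We assume only well-posedness and Riesz bases. To a summable sequence $\boldsymbol\sigma\ge0$ we attach a deterministic *relaxed inf-sup constant* $\alpha_s(\boldsymbol\sigma)$. In its definition, the trial function may be perturbed separately for each test, at a price proportional to $\sigma_q$. Let $n=\|\boldsymbol\sigma\|_1$ and $\gamma=\alpha_s(\boldsymbol\sigma)>0$, and draw the tests independently from $\boldsymbol\sigma/n$.

1. If $m\gtrsim(n/\gamma^2)\log(eN)\log(en/\gamma^2)$, the RISP constant of order $s$ is at least $\gamma/2$ with high probability (Theorem 3.6).
2. If $m\le n/(50\bar\beta^2)$, where $\bar\beta$ is the continuity constant in coordinates, the RISP constant of order $2s$ is at most $6\gamma$ with probability greater than $1/2$ (Theorem 3.7).

These two facts identify the best sampling distributions, up to the same losses (Corollary 3.8). The condition covers the coherence and small-ball hypotheses as special cases. For the one-dimensional discretization of [5] with hierarchical trial functions and sine tests, it shows that the worst case over bounded, uniformly positive diffusion coefficients is quadratic in $s$, up to logarithms, when $N\gtrsim s^4$ (Propositions 4.1 and 4.2).

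The proof of sufficiency uses the entropic descent of [6]. In that method, one relative-entropy potential pays for corrections at all amplitude levels, and the corrections are counted on a double sample. It requires bounded rows. The new ingredients here are the relaxed constant, its converse, and Lemmas 3.3 and 3.4, which let the descent run on arbitrary rows. Small amplitudes are handled by Vapnik-Chervonenkis counting, as in [10].

**Outline of the paper.** Section 2 fixes the setting and defines the relaxed constant. Section 3 contains the general theory, and Section 4 the application. Section 5 lists what remains open.

## 2. CORSING

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$ and fix $s\in[N]$. The restriction of a vector $\mathbf Y$ to an index set $T$ is $\mathbf Y_T$. The letters $C,c$ without subscripts denote positive absolute constants.

Let $U,V$ be real Hilbert spaces with Riesz bases $\{\psi_j\}_{j\in\mathbb N}$ and $\{\varphi_q\}_{q\in\mathbb N}$. With $\Psi\mathbf x=\sum_jx_j\psi_j$, this means

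$$c_\psi\|\mathbf x\|_2^2\le\|\Psi\mathbf x\|_U^2\le C_\psi\|\mathbf x\|_2^2,$$

and similarly for the tests, with constants $c_\varphi,C_\varphi$. We multiply all trial functions by a common factor so that $c_\psi=1$. This does not change the RISP constant below. We put $U_s^N=\{\Psi\mathbf x:\mathbf x\in\mathbb R^N,\ \|\mathbf x\|_0\le s\}$ and

$$\mathcal P_s=\{(S,\mathbf x):S\subseteq[N],\ |S|=s,\ \operatorname{supp}\mathbf x\subseteq S,\ \|\Psi\mathbf x\|_U=1\}.$$

Note that $\|\mathbf x\|_2\le1$ on $\mathcal P_s$.

### 2.2. The general reference problem

Given $\mathcal F\in V^*$, let $u\in U$ solve the well-posed problem $a(u,v)=\mathcal F(v)$ for all $v\in V$. The bilinear form has inf-sup constant at least $\alpha>0$ and continuity constant at most $\beta$. Set

$$\mathbf b_q=(a(\psi_j,\varphi_q))_{j\in[N]},\qquad\bar\beta^2=C_\varphi C_\psi\beta^2.$$

The local $a$-coherence of [5] is $\mu_q^N=\|\mathbf b_q\|_\infty^2$. Duality in $\ell^2$ and the Riesz bounds give

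$$c_\varphi\alpha^2\|\Psi\mathbf x\|_U^2\le\sum_q\langle\mathbf b_q,\mathbf x\rangle^2\le C_\varphi\beta^2\|\Psi\mathbf x\|_U^2\le\bar\beta^2\|\mathbf x\|_2^2,\qquad\mathbf x\in\mathbb R^N.\tag{1}$$

### 2.3. The CORSING procedure

Let $\mathbf p$ be any probability distribution on $\mathbb N$, and draw $\tau_1,\dots,\tau_m$ independently from it. A truncated test space corresponds to a finitely supported $\mathbf p$. Let $\mathbf A$ have rows $\mathbf b_{\tau_i}$, and let $\mathbf D=\operatorname{diag}((mp_{\tau_i})^{-1/2})$. The CORSING solution $\widehat u$ is a minimizer over $U_s^N$ of

$$\mathcal R(v)^2=\frac1m\sum_{i=1}^m\frac{(a(v,\varphi_{\tau_i})-\mathcal F(\varphi_{\tau_i}))^2}{p_{\tau_i}}.$$

The uniform RISP constant of order $k$ is the random variable

$$\widetilde\alpha_k=\inf_{0<\|\mathbf x\|_0\le k}\ \sup_{\mathbf v\ne0}\frac{\mathbf v^\intercal\mathbf{DAx}}{\|\Psi\mathbf x\|_U\|\mathbf v\|_2}=\inf_{0<\|\mathbf x\|_0\le k}\frac{\|\mathbf{DAx}\|_2}{\|\Psi\mathbf x\|_U}.$$

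### 2.4. The relaxed inf-sup constant

**Definition 2.1.** Let $\boldsymbol\sigma\in\ell^1$ be nonnegative. For $(S,\mathbf x)\in\mathcal P_s$, put

$$\mathcal E_q(S,\mathbf x)=\min_{\mathbf h\in\mathbb R^N}\left\{\langle\mathbf b_q,\mathbf x+\mathbf h\rangle^2+\sigma_q\left(\|\mathbf h\|_2^2+\frac{|\operatorname{supp}\mathbf h\setminus S|}{s}\right)\right\}.$$

The *relaxed inf-sup constant* $\alpha_s(\boldsymbol\sigma)\ge0$ is defined by

$$\alpha_s(\boldsymbol\sigma)^2=\min_{(S,\mathbf x)\in\mathcal P_s}\sum_q\mathcal E_q(S,\mathbf x).$$

Thus $\mathcal E_q$ is a Moreau-type envelope of the squared response of the $q$th test. A response counts only to the extent that a small sparse perturbation cannot cancel it.

**Lemma 2.2.** *Both minima are attained, and $0\le\mathcal E_q\le\min\{\langle\mathbf b_q,\mathbf x\rangle^2,\sigma_q\}$. If $\sigma_q>0$, then $\mathcal E_q=\sigma_q\,\mathcal E(\mathbf b_q/\sqrt{\sigma_q})$, where*

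$$\mathcal E(\mathbf Y)=\mathcal E(\mathbf Y;S,\mathbf x):=\min_{S\subseteq T\subseteq[N]}\left\{\frac{\langle\mathbf Y,\mathbf x\rangle^2}{1+\|\mathbf Y_T\|_2^2}+\frac{|T\setminus S|}{s}\right\}\in[0,1].\tag{2}$$

*The map $\boldsymbol\sigma\mapsto\alpha_s(\boldsymbol\sigma)^2$ is concave and nondecreasing.*

*Proof.* The choices $\mathbf h=0$ and $\mathbf h=-\mathbf x$ give the upper bounds. Among vectors supported in $T$, the minimum of $\langle\mathbf Y,\mathbf x+\mathbf h\rangle^2+\|\mathbf h\|_2^2$ is attained and equals the first term in (2). Minimizing over $T$ gives the formula. The series $\sum_q\mathcal E_q$ converges uniformly, so it is continuous on the compact set $\mathcal P_s$. Finally, each $\mathcal E_q$ is an infimum of nondecreasing affine functions of $\sigma_q$. Sums and infima preserve concavity and monotonicity. □

## 3. Theoretical analysis

### 3.1. Preliminary results

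We need two standard tools of Vapnik-Chervonenkis theory [11, 12], in the following forms.

**Lemma 3.1.** *Let $\mathbf Y_1,\dots,\mathbf Y_{2m}\in\mathbb R^N$, $t>0$ and $\rho\ge1$. As $\mathbf x$ ranges over the $s$-sparse vectors, the set $\{i:\langle\mathbf Y_i,\mathbf x\rangle^2\ge t\}$ takes at most $(N\rho)^se^{4m/\rho}$ values.*

*Proof.* Fix one of the at most $N^s$ supports. The set is determined by which of the $4m$ inequalities $\pm\langle\mathbf Y_i,\mathbf x\rangle\ge\sqrt t$ hold.

No $s+1$ of these inequalities can be shattered. Indeed, their left-hand sides $l_k$ satisfy a nontrivial relation $\sum\lambda_kl_k=0$, and we may assume $\sum\lambda_k\ge0$. If exactly those with $\lambda_k>0$ held, then $0=\sum\lambda_kl_k(\mathbf x)\ge\sqrt t\sum\lambda_k\ge0$. The first inequality would be strict if some $\lambda_k<0$, and the second otherwise.

The Sauer-Shelah lemma [11] therefore bounds the number of patterns by $\sum_{k\le s}\binom{4m}{k}\le\rho^s(1+1/\rho)^{4m}$. □

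**Lemma 3.2.** *Let $w$ be a probability distribution on the subsets of $[2m]$, and let $\eta,\varepsilon\in(0,1)$. Form $I$ by choosing one element from each pair $\{i,m+i\}$, uniformly and independently. With probability at least $1-\varepsilon/2$, every $H$ with $w(H)>0$ satisfies*

$$|H\cap I|\ge(1-\eta)|H\setminus I|-\frac1\eta\log\frac{2}{\varepsilon\,w(H)}.$$

*Proof.* The expectation of $\exp(\eta[(1-\eta)|H\setminus I|-|H\cap I|])$ factors over the pairs. A pair with zero or two elements in $H$ contributes at most one. A pair with one element in $H$ contributes $e^{-\eta^2/2}\cosh(\eta-\eta^2/2)\le1$. By Markov's inequality, a given $H$ fails with probability at most $\varepsilon w(H)/2$. Now sum over $H$. □

### 3.2. Uniform restricted inf-sup property

In this subsection we fix $\eta\in(0,1/22]$ and $\theta\in(0,1]$, and set

$$\omega=\frac1{\eta^2\theta},\qquad\mathcal A=[N]\times\{\xi\in\mathbb Z:|\xi|\le3\sqrt s\}.$$

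Since $|\mathcal A|\le7N^{3/2}$, we have $\log|\mathcal A|\le2\log(eN)$.

The first lemma represents a sparse vector as an average, as in Maurey's empirical method. The weights are chosen so that second moments involve $\|\mathbf Y_S\|_2$ instead of $\|\mathbf Y\|_\infty$.

**Lemma 3.3.** *For each $(S,\mathbf x)\in\mathcal P_s$ there is a distribution $P$ of pairs $(j,\xi)\in\mathcal A$ such that, for all $\mathbf Y\in\mathbb R^N$,*

$$\mathbb E_P[\xi Y_j]=\langle\mathbf Y,\mathbf x\rangle,\qquad\mathbb E_P[\xi^2Y_j^2]\le3\|\mathbf Y_S\|_2^2.$$

*Proof.* For $x_j\ne0$, put $r_j=\min\{\sqrt s,1/|x_j|\}\ge1$ and $\xi_j=\operatorname{sign}(x_j)\lceil2r_j\rceil$. Then $2r_j\le|\xi_j|\le3r_j$. Give the point $(j,\xi_j)$ mass $x_j/\xi_j$. These masses add up to at most

$$\tfrac12\left(\|\mathbf x\|_1/\sqrt s+\|\mathbf x\|_2^2\right)\le1.$$

Place the remaining mass at $(1,0)$. The identity holds by construction, and the inequality follows from $|x_j\xi_j|\le3$. □

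Next we replace an arbitrary row by a small family of bounded functions.

**Lemma 3.4.** *Let $\mathbf Y\in\mathbb R^N$ and $t\in(\eta\theta,1]$, with $st\ge2$. There is a family $\mathfrak F(\mathbf Y,t)$ of at most $8\omega$ functions $f:\mathcal A\to[-1,1]$ with the following properties for every $(S,\mathbf x)\in\mathcal P_s$ and the associated $P$.*

*(i) If $\mathcal E(\mathbf Y)\ge t$, some $f$ in the family satisfies $\mathbb E_Pf\ge\eta t-\frac52\eta^2t$ and $\mathbb E_Pf^2\le3\eta^2t$.*

*(ii) If $|\langle\mathbf Y,\mathbf x\rangle|<(1-16\eta)\sqrt t$, every $f$ in the family satisfies $\mathbb E_Pf\le\eta t-\frac{29}2\eta^2t$.*

*Proof.* Let $k=\lfloor st/2\rfloor\ge st/4$, and let $T_0$ index $k$ entries of $\mathbf Y$ of largest modulus. Put

$$z_*=\frac{\sqrt t}{\max\{1,\|\mathbf Y_{T_0}\|_2/\sqrt2\}},\qquad R=\lceil3\omega\rceil.$$

For $z\in\{\pm rz_*/R:r\in[R]\}$, let $f_z(j,\xi)$ be the point of $[-1,1]$ nearest to $\eta z\xi Y_j$. These $2R\le8\omega$ functions form the family. They do not depend on $(S,\mathbf x)$.

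Each such $z$ satisfies $z^2\le t$ and $z^2\|\mathbf Y_{T_0}\|_2^2\le2t$. For $j\notin T_0$, it follows that $z^2Y_j^2\le2t/k\le8/s$, so $|\eta z\xi Y_j|\le3\sqrt8\,\eta<1$. Truncation therefore occurs only for $j\in T_0$. Using $(|v|-1)_+\le v^2/4$, and Lemma 3.3 for $\mathbf Y_{T_0}$ extended by zero, we get

$$\left|\mathbb E_Pf_z-\eta z\langle\mathbf Y,\mathbf x\rangle\right|\le\tfrac34\eta^2z^2\|\mathbf Y_{T_0}\|_2^2\le\tfrac32\eta^2t.\tag{3}$$

Together with $|z|\le\sqrt t$, this proves (ii).

For (i), note that $\langle\mathbf Y,\mathbf x\rangle\ne0$ and put $z_0=t/\langle\mathbf Y,\mathbf x\rangle$. Taking $T=S$ and $T=S\cup T_0$ in (2), and using $k/s\le t/2$, gives

$$z_0^2(1+\|\mathbf Y_S\|_2^2)\le t,\qquad z_0^2\|\mathbf Y_{T_0}\|_2^2\le2t.$$

Hence $|z_0|\le z_*$. In the other direction,

$$t\le|z_0|\,\|\mathbf Y_S\|_2\le|z_0|\sqrt{s/k}\,\|\mathbf Y_{T_0}\|_2\le|z_0|\,\frac2{\sqrt t}\,\frac{\sqrt{2t}}{z_*}\le\frac{3|z_0|}{z_*}.$$

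The grid spacing thus satisfies $z_*/R\le\eta tz_*/3\le\eta|z_0|$. Round $z_0$ towards zero to a grid point $z$. Then $z\langle\mathbf Y,\mathbf x\rangle\ge(1-\eta)t$ and $z^2\|\mathbf Y_S\|_2^2\le t$. Now (3) and Lemma 3.3 give (i). □

Let $t_\ell=(1-\eta)^\ell$, and let $L$ be the least integer with $t_L\le\eta\theta$. Then $L\le1+\eta^{-1}\log(1/(\eta\theta))\le\omega$. Sums over levels run over $0\le\ell<L$. Since $\eta t_\ell=t_\ell-t_{\ell+1}$, telescoping gives

$$\sum_\ell\eta t_\ell\mathbf 1_{\{v\ge t_\ell\}}\le v\quad(v\ge0),\qquad\sum_\ell\eta t_\ell\mathbf 1_{\{v\ge t_\ell\}}\ge(1-\eta)v-\eta\theta\quad(0\le v\le1).\tag{4}$$

The next lemma separates rows with a large relaxed response from rows with a small true response, using sets with short descriptions. Its potential argument is adapted from [6].

**Lemma 3.5.** *Given $\mathbf Y_1,\dots,\mathbf Y_{2m}\in\mathbb R^N$, there is a probability distribution $w$ on the subsets of $[2m]$ with the following property. For every $(S,\mathbf x)\in\mathcal P_s$ there are sets $H_0,\dots,H_{L-1}$ such that*

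$$\{i:\mathcal E(\mathbf Y_i)\ge t_\ell\}\subseteq H_\ell\subseteq\{i:\langle\mathbf Y_i,\mathbf x\rangle^2\ge(1-16\eta)^2t_\ell\}\tag{5}$$

*and*

$$\sum_\ell\eta t_\ell\log\frac1{w(H_\ell)}\le\frac m\omega+9\eta^{-2}\log(eN)\log\omega.\tag{6}$$

*Proof.* Set $\rho=64\omega^3$, so that $\log\rho\le4\log\omega$. We build a distribution $w_\ell$ for each level and take $w=L^{-1}\sum_\ell w_\ell$. Call a level *low* if $st_\ell<2$, and *high* otherwise.

*Low levels.* Take $H_\ell=\{i:\langle\mathbf Y_i,\mathbf x\rangle^2\ge t_\ell\}$, which satisfies (5). Let $w_\ell$ be uniform on all sets of this form. By Lemma 3.1,

$$\log(1/w_\ell(H_\ell))\le s\log(N\rho)+m/\omega.\tag{7}$$

*High levels: the distributions.* For every $i\in[2m]$, every high level $\ell$ and every $f\in\mathfrak F(\mathbf Y_i,t_\ell)$, list the two positive functions $e^{-f}$ and $1+(f-f^2)/4$. This gives a list $F_1,\dots,F_W$ with $W\le32m\omega^2$.

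For $\mathbf c\in\mathbb N_0^W$, let $Q_{\mathbf c}$ be the distribution on $\mathcal A$ proportional to $\prod_kF_k^{c_k}$. Define

$$H_\ell(\mathbf c)=\{i:\mathbb E_{Q_{\mathbf c}}[f-f^2]\ge\eta t_\ell-13\eta^2t_\ell\text{ for some }f\in\mathfrak F(\mathbf Y_i,t_\ell)\}.$$

Let $w_\ell$ be the law of $H_\ell(\mathbf c)$ when $\mathbf c$ has probability $(1-1/\rho)^W\rho^{-\|\mathbf c\|_1}$. It does not depend on $(S,\mathbf x)$. Since $2W/\rho\le m/\omega$, every $\mathbf c$ satisfies

$$\log(1/w_\ell(H_\ell(\mathbf c)))\le\|\mathbf c\|_1\log\rho+m/\omega.\tag{8}$$

*High levels: the descent.* Fix $(S,\mathbf x)$ and its distribution $P$. Start from $\mathbf c=0$ and visit the high levels in the order $\ell=0,1,\dots$, without resetting $\mathbf c$. Write $Q=Q_{\mathbf c}$ and $t=t_\ell$. The relative entropy $\mathbb E_P\log(P/Q)$ is nonnegative, and initially it is at most $2\log(eN)$. Increasing $c_k$ by one lowers it by $\mathbb E_P\log F_k-\log\mathbb E_QF_k$. As long as $H_\ell(\mathbf c)$ violates (5), we make one of two corrections.

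(a) Suppose $\mathcal E(\mathbf Y_i)\ge t$ and $i\notin H_\ell(\mathbf c)$. Take $f$ from Lemma 3.4(i) and put $g=f-f^2\in[-2,1/4]$. Then

$$\mathbb E_Pg\ge\eta t-\tfrac{11}2\eta^2t,\qquad\mathbb E_Pg^2\le12\eta^2t,\qquad\mathbb E_Qg<\eta t-13\eta^2t.$$

Increase the exponent of $1+g/4$. Since $v-v^2\le\log(1+v)\le v$ for $v\ge-1/2$, the relative entropy drops by at least

$$\tfrac14(\mathbb E_Pg-\mathbb E_Qg)-\tfrac1{16}\mathbb E_Pg^2\ge\left(\tfrac{15}8-\tfrac34\right)\eta^2t\ge\eta^2t.$$

(b) Suppose $|\langle\mathbf Y_i,\mathbf x\rangle|<(1-16\eta)\sqrt t$ and $i\in H_\ell(\mathbf c)$. Take $f$ witnessing this membership, and increase the exponent of $e^{-f}$. By $e^{-f}\le1-f+f^2$ and Lemma 3.4(ii), the drop is

$$-\mathbb E_Pf-\log\mathbb E_Qe^{-f}\ge-\mathbb E_Pf+\mathbb E_Q[f-f^2]\ge\tfrac32\eta^2t.$$

Each level therefore ends after a finite number $k_\ell$ of corrections, and

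$$\sum_{\ell\text{ high}}k_\ell t_\ell\le2\eta^{-2}\log(eN).$$

Let $H_\ell=H_\ell(\mathbf c)$ at the end of level $\ell$. This set satisfies (5), and at that moment $\|\mathbf c\|_1=\sum_{r\le\ell}k_r$.

*Summation.* We have $\sum_{\ell\ge r}\eta t_\ell\le t_r$. Thus the weights $\eta t_\ell$ add up to at most $1$ overall, and to at most $2/s$ on the low levels. Also,

$$\sum_{\ell\text{ high}}\eta t_\ell\sum_{r\le\ell}k_r\le\sum_{r\text{ high}}k_rt_r.$$

By (7) and (8), the left-hand side of (6) is at most

$$\log L+\frac m\omega+2\log(N\rho)+2\eta^{-2}\log(eN)\log\rho.$$

The bounds $L\le\omega$, $\log\rho\le4\log\omega$ and $\eta^{-2}\ge484$ give (6). □

We can now prove the main result.

**Theorem 3.6 (Uniform RISP).** *Let $\boldsymbol\sigma\in\ell^1$ be nonnegative, and let $0<\gamma\le\alpha_s(\boldsymbol\sigma)$. Put $n=\|\boldsymbol\sigma\|_1$ and $\mathbf p=\boldsymbol\sigma/n$. For $\delta,\varepsilon\in(0,1)$, if*

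$$m\ge C\,\frac n{\gamma^2}\left[\delta^{-4}\log(eN)\log\frac{en}{\delta\gamma^2}+\delta^{-2}\log\frac1\varepsilon\right],\tag{9}$$

*then $\widetilde\alpha_s\ge(1-\delta)\gamma$ with probability at least $1-\varepsilon$.*

*Proof.* Take $\eta=\delta/22$ and $\theta=\gamma^2/n$. Lemma 2.2 gives $\theta\le1$. For $C$ large enough, (9) implies

$$\eta^2\theta m=\frac m\omega\ge9\eta^{-2}\log(eN)\log\omega+\log\frac2\varepsilon\ge2.\tag{10}$$

Draw $m$ further independent indices, and put $\mathbf Y_i=\mathbf b_{\tau_i}/\sqrt{\sigma_{\tau_i}}$ for $i\in[2m]$. For each $(S,\mathbf x)\in\mathcal P_s$,

$$\|\mathbf{DAx}\|_2^2=\frac nm\sum_{i\le m}\langle\mathbf Y_i,\mathbf x\rangle^2,\qquad\mathbb E\,\mathcal E(\mathbf Y_i)=\frac1n\sum_q\mathcal E_q\ge\theta.$$

For $I\subseteq[2m]$, let $\Omega_I$ be the event that some $(S,\mathbf x)\in\mathcal P_s$ satisfies both

$$\sum_{i\in I}\langle\mathbf Y_i,\mathbf x\rangle^2<(1-\delta)^2\theta m\quad\text{and}\quad\sum_{i\notin I}\mathcal E(\mathbf Y_i)\ge(1-\eta)\theta m.\tag{11}$$

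The sample space is countable, so no measurability issue arises.

Condition on the first $m$ indices. If $\widetilde\alpha_s<(1-\delta)\gamma$, fix a pair satisfying the first inequality for $I=[m]$. The second sum has mean at least $\theta m$. Its variance is at most its mean, because its terms lie in $[0,1]$. By Chebyshev's inequality and (10), the second inequality fails with probability at most $1/(\eta^2\theta m)\le1/2$. Hence

$$\mathbb P\{\widetilde\alpha_s<(1-\delta)\gamma\}\le2\,\mathbb P(\Omega_{[m]}).$$

By exchangeability, $\mathbb P(\Omega_{[m]})=\mathbb P(\Omega_I)$, where $I$ is an independent random set as in Lemma 3.2. Now condition on all $2m$ indices, and take $w$ from Lemma 3.5. Suppose that the conclusion of Lemma 3.2 holds, and that $(S,\mathbf x)$ satisfies the second inequality in (11). Then (4), (5), (6) and (10) give

$$\begin{aligned}
(1-16\eta)^{-2}\sum_{i\in I}\langle\mathbf Y_i,\mathbf x\rangle^2
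&\ge\sum_\ell\eta t_\ell|H_\ell\cap I|\\
&\ge(1-\eta)\sum_\ell\eta t_\ell|H_\ell\setminus I|-2\eta\theta m\\
&\ge(1-\eta)\left[(1-\eta)^2-\eta\right]\theta m-2\eta\theta m\\
&\ge(1-6\eta)\theta m.
\end{aligned}$$

Since $(1-16\eta)^2(1-6\eta)\ge(1-22\eta)^2=(1-\delta)^2$, the first inequality in (11) fails. Therefore $\mathbb P(\Omega_I)\le\varepsilon/2$. □

### 3.3. Necessity and the choice of the sampling distribution

Definition 2.1 allows a different perturbation for each test. When few tests are drawn, these perturbations can be merged into a single one.

**Theorem 3.7 (Converse).** *Let $\boldsymbol\sigma\in\ell^1$ be nonnegative, with $n=\|\boldsymbol\sigma\|_1>0$, and let $\mathbf p=\boldsymbol\sigma/n$. If $m\le n/(50\bar\beta^2)$, then*

$$\mathbb P\{\widetilde\alpha_{2s}\le6\,\alpha_s(\boldsymbol\sigma)\}\ge\tfrac{16}{25}.$$

*Proof.* Put $\gamma=\alpha_s(\boldsymbol\sigma)$. Let $(S,\mathbf x)$ and $\mathbf h_q$ attain the minima in Definition 2.1. For $\tau$ drawn from $\mathbf p$,

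$$\sum_q\langle\mathbf b_q,\mathbf x+\mathbf h_q\rangle^2\le\gamma^2,\qquad\mathbb E\|\mathbf h_\tau\|_2^2\le\frac{\gamma^2}n,\qquad\mathbb E|\operatorname{supp}\mathbf h_\tau\setminus S|\le\frac{s\gamma^2}n.\tag{12}$$

Let $\tau_1',\dots,\tau_m'$ be an independent copy of the sample, and put

$$\mathbf d=\sum_{i=1}^m(\mathbf h_{\tau_i}-\mathbf h_{\tau_i'}).$$

The copy centers the summands while keeping them sparse. By (1) and Lemma 2.2, $\gamma^2\le C_\psi\gamma^2\le\bar\beta^2$. Therefore

$$\mathbb E\|\Psi\mathbf d\|_U^2\le\frac{2mC_\psi\gamma^2}n\le\frac1{25},\qquad\mathbb E|\operatorname{supp}\mathbf d\setminus S|\le\frac{2ms\gamma^2}n\le\frac s{25}.$$

The vector $\mathbf d_i=\mathbf d-\mathbf h_{\tau_i}$ is independent of $\tau_i$. It is the sum of $m-1$ independent centered differences and the independent term $-\mathbf h_{\tau_i'}$. Hence $\mathbb E\|\mathbf d_i\|_2^2\le2m\gamma^2/n$, and (1) gives

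$$\mathbb E\left[p_{\tau_i}^{-1}\langle\mathbf b_{\tau_i},\mathbf d_i\rangle^2\right]\le\bar\beta^2\,\mathbb E\|\mathbf d_i\|_2^2\le\frac{\gamma^2}{25}.$$

In row $i$, write $\mathbf x+\mathbf d=(\mathbf x+\mathbf h_{\tau_i})+\mathbf d_i$. Minkowski's inequality and the first bound in (12) yield

$$\mathbb E\|\mathbf{DA}(\mathbf x+\mathbf d)\|_2^2\le(6\gamma/5)^2.$$

By Markov's inequality, outside an event of probability at most $\frac4{25}+\frac1{25}+\frac4{25}$, we have

$$\|\Psi\mathbf d\|_U\le\tfrac12,\qquad|\operatorname{supp}\mathbf d\setminus S|\le s,\qquad\|\mathbf{DA}(\mathbf x+\mathbf d)\|_2\le3\gamma.$$

Then $\mathbf x+\mathbf d$ is $2s$-sparse and $\|\Psi(\mathbf x+\mathbf d)\|_U\ge1/2$, so $\widetilde\alpha_{2s}\le6\gamma$. □

For $\gamma>0$, let $m_k(\mathbf p,\gamma)$ be the least $m$ for which $\mathbb P\{\widetilde\alpha_k\ge\gamma\}\ge1/2$. Let

$$n_s(\mathbf p,\gamma)=\inf\{n>0:\alpha_s(n\mathbf p)\ge\gamma\}.$$

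Either quantity may be infinite.

**Corollary 3.8.** *For every $\mathbf p$ and $\gamma>0$, with $n=n_s(\mathbf p,\gamma)$,*

$$m_s(\mathbf p,\gamma/2)\le C\frac n{\gamma^2}\log(eN)\log\frac{en}{\gamma^2},\qquad m_{2s}(\mathbf p,6\gamma)\ge\frac n{50\bar\beta^2}.$$

*The same bounds hold for the infima of the left-hand sides over $\mathbf p$, when $n$ is the value of the convex program*

$$\inf\{\|\boldsymbol\sigma\|_1:\boldsymbol\sigma\ge0,\ \alpha_s(\boldsymbol\sigma)^2\ge\gamma^2\}.\tag{13}$$

*In that case, normalizing any feasible $\boldsymbol\sigma$ within a factor two of the infimum achieves the first bound.*

*Proof.* The upper bounds follow from Theorem 3.6 with $\delta=\varepsilon=1/2$. For the lower bound, suppose that $\mathbb P\{\widetilde\alpha_{2s}\ge6\gamma\}\ge1/2$. This event meets the event of Theorem 3.7 for $\boldsymbol\sigma=50\bar\beta^2m\,\mathbf p$. Hence $\alpha_s(\boldsymbol\sigma)\ge\gamma$ and $n\le50\bar\beta^2m$. Finally, the value of (13) is $\inf_{\mathbf p}n_s(\mathbf p,\gamma)$, and the program is convex by Lemma 2.2. □

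### 3.4. Lower bounds for the relaxed constant

We give two ways to verify the hypothesis of Theorem 3.6. The first uses

$$\lambda_q=\max_{|T|\le2s}\|(\mathbf b_q)_T\|_2^2\le2s\mu_q^N.$$

In the orthonormal case these are the sparse leverage scores, or Christoffel weights; compare [1].

**Proposition 3.9.** *Let $\mathcal Q\subseteq\mathbb N$ satisfy $\sum_{q\in\mathcal Q}\langle\mathbf b_q,\mathbf x\rangle^2\ge\gamma_0^2$ on $\mathcal P_s$, and let $\delta>0$. If $\sigma_q\ge\lambda_q/\delta$ for all $q\in\mathcal Q$, then $\alpha_s(\boldsymbol\sigma)^2\ge\gamma_0^2/(1+\delta)$.*

*Proof.* The minimum in (2) is at most one, so an optimal $T$ has $|T|\le2s$. Hence $\mathcal E_q\ge\langle\mathbf b_q,\mathbf x\rangle^2/(1+\delta)$ for $q\in\mathcal Q$. This also holds when $\sigma_q=0$, because then $\mathbf b_q=0$. □

**Remark 3.10.** By (1), one can always take $\mathcal Q=\mathbb N$ and $\gamma_0^2=c_\varphi\alpha^2$. Under the truncation condition of [5, Theorem 3.10], with parameter $\widehat\delta$, one can take $\mathcal Q=[M]$ and $\gamma_0^2=(1-\widehat\delta)c_\varphi\alpha^2$, by [5, Lemma 3.6]. The choice $\boldsymbol\sigma=2s\boldsymbol\nu^{N,M}$ then gives the distribution used there. For fixed $\gamma_0$ and failure probability, the number of tests in (9) has order

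$$s\|\boldsymbol\nu^{N,M}\|_1\log(eN)\log(e+s\|\boldsymbol\nu^{N,M}\|_1).$$

**Remark 3.11.** The product of logarithms in (9) cannot be lowered in general. For the orthogonal Walsh matrix, $\sigma_q=2s/N$ on $[N]$ gives $n=2s$ and $\alpha_s(\boldsymbol\sigma)^2\ge1/2$. Take $s=\sqrt N$ a power of two. By [3, Theorem 3.1], Bernoulli selection of $cs\log s\log(N/s)$ rows on average leaves an $s$-sparse vector in the kernel with probability $1-o(1)$. The distinct rows in a Poisson number of uniform draws form a Bernoulli selection. So the same obstruction holds for independent draws, with a smaller $c$.

The second criterion places no pointwise restriction on the stiffness matrix.

**Proposition 3.12.** *Let $\boldsymbol\zeta\in\ell^1$ be nonnegative, and let $\gamma_0>0$. Suppose that for each $(S,\mathbf x)\in\mathcal P_s$ there is $\mathbf v\in\ell^2$ with*

$$\|\mathbf v\|_2\le1,\qquad v_q^2\le\zeta_q\text{ for all }q,\qquad\sum_qv_q\langle\mathbf b_q,\mathbf x\rangle\ge\gamma_0.$$

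*Then $\boldsymbol\sigma=8s\bar\beta^4\gamma_0^{-2}\boldsymbol\zeta$ satisfies $\alpha_s(\boldsymbol\sigma)\ge\gamma_0/3$.*

*Proof.* Put $y_q=\langle\mathbf b_q,\mathbf x\rangle$ and $\mathcal B=\{q:\|(\mathbf b_q)_S\|_2^2+sy_q^2>\sigma_q\}$. By (1), $\sum_{\mathcal B}\sigma_q\le2s\bar\beta^2$, so $\sum_{\mathcal B}v_q^2\le\gamma_0^2/(4\bar\beta^2)$. The Cauchy-Schwarz inequality gives $\sum_{\mathcal B}v_qy_q\le\gamma_0/2$, and then $\sum_{q\notin\mathcal B}y_q^2\ge\gamma_0^2/4$.

Let $q\notin\mathcal B$ with $y_q\neq0$. In the formula for $\mathcal E_q$, the set $T=S$ gives at least $y_q^2/2$. Any larger set gives at least $\sigma_q/s\ge y_q^2$. Thus $\sum_q\mathcal E_q\ge\gamma_0^2/8$. □

This covers the small-ball condition. Suppose that $G=\{q:|y_q|\ge r\sqrt{p_q}\}$ has probability $\mathbf p(G)\ge p_0>0$ for every pair in $\mathcal P_s$. Take $v_q=\operatorname{sign}(y_q)\sqrt{p_q/\mathbf p(G)}$ on $G$, and zero elsewhere. The hypothesis then holds with $\boldsymbol\zeta=\mathbf p/p_0$ and $\gamma_0=r\sqrt{p_0}$.

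### 3.5. Recovery error analysis

The error estimates of [5, Theorems 3.15 and 3.16] now hold under the new condition, by the argument given there. As in [5], $\widehat u$ is an exact minimizer. Let $u^s$ be a best approximation of $u$ in $U_s^N$. For $\mathcal K\ge\|u\|_U$, let $\mathcal T_{\mathcal K}$ be the projection onto the ball of radius $\mathcal K$ in $U$.

**Corollary 3.13.** *Let $2s\le N$, and assume the hypotheses of Theorem 3.6 at order $2s$. Put $\Gamma=2\beta C_\varphi^{1/2}/((1-\delta)\gamma)$. Then*

$$\mathbb E\|\mathcal T_{\mathcal K}\widehat u-u\|_U\le(1+\Gamma)\|u-u^s\|_U+2\mathcal K\varepsilon.$$

*Moreover, $\|\widehat u-u\|_U\le(1+\Gamma/\sqrt\varepsilon)\|u-u^s\|_U$ with probability at least $1-2\varepsilon$.*

*Proof.* On the event $\widetilde\alpha_{2s}\ge(1-\delta)\gamma$, minimality gives

$$(1-\delta)\gamma\|\widehat u-u^s\|_U\le\mathcal R(\widehat u)+\mathcal R(u^s)\le2\mathcal R(u^s).$$

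Also, $\mathbb E\,\mathcal R(u^s)^2\le\sum_qa(u-u^s,\varphi_q)^2\le C_\varphi\beta^2\|u-u^s\|_U^2$. Markov's inequality gives the second claim. For the first, use Jensen's inequality and the fact that $\mathcal T_{\mathcal K}$ is nonexpansive and fixes $u$. Off the event, the truncated error is at most $2\mathcal K$. □

## 4. Application to a 1D advection-diffusion-reaction equation

Let $U=V=H_0^1(0,1)$, with norm $\|u'\|_{L^2}$, and let

$$a(u,v)=\int_0^1(\kappa u'v'+\kappa_1u'v+\kappa_0uv)\,dt,\qquad\kappa,\kappa_1,\kappa_0\in L^\infty(0,1).$$

We use the $\mathcal{HS}$ discretization of [5]. Let $K$ be a power of two and $N=2K-1$. The trial functions are the hat functions $\psi_I$, indexed by the dyadic intervals with $|I|\ge1/K$. They satisfy $\psi_I'=|I|^{-1/2}\chi_I$, where $\chi_I$ is $1$ on the left half of $I$, $-1$ on its right half, and zero elsewhere. The tests are $\varphi_q(t)=\sqrt2\sin(\pi qt)/(\pi q)$.

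Both systems are orthonormal, so $\bar\beta=\beta$. If $t_I$ is the midpoint of $I$, integration gives [5, (48)]

$$(\psi_I,\varphi_q)_U=\frac{4\sqrt2}{\pi q|I|^{1/2}}\sin(\pi qt_I)\sin^2\left(\frac{\pi q|I|}4\right).\tag{14}$$

Since $\sin^4v\le\min\{1,|v|\}$, we obtain

$$(\psi_I,\varphi_q)_U^2\le\nu_q:=4\min\{1/q,\,N/q^2\},\qquad\|\boldsymbol\nu\|_1\le8\log(eN).$$

### 4.1. Bounded measurable coefficients

The following sampling distribution does not depend on the coefficients.

**Proposition 4.1.** *Suppose that $a(u,u)\ge\alpha\|u\|_U^2$ for all $u\in U$, and let $\mathbf p=\boldsymbol\nu/\|\boldsymbol\nu\|_1$. For $\varepsilon\in(0,1)$, if*

$$m\ge C\left(\frac\beta\alpha\right)^4s^2\log(eN)\left[\log(eN)\log\frac{es\beta\log(eN)}\alpha+\log\frac1\varepsilon\right],$$

*then $\widetilde\alpha_s\ge\alpha/4$ with probability at least $1-\varepsilon$.*

*Proof.* For $(S,\mathbf x)\in\mathcal P_s$, take $v_q=(\Psi\mathbf x,\varphi_q)_U$. Then $\|\mathbf v\|_2=1$ and $v_q^2\le s\nu_q$. Moreover,

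$$\sum_qv_q\langle\mathbf b_q,\mathbf x\rangle=a(\Psi\mathbf x,\Psi\mathbf x)\ge\alpha.$$

Proposition 3.12 applies with $\boldsymbol\zeta=s\boldsymbol\nu$. It gives $\gamma=\alpha/3$ and $n/\gamma^2\le576(\beta/\alpha)^4s^2\log(eN)$. Now apply Theorem 3.6 with $\delta=1/4$. □

### 4.2. A coefficient that requires quadratically many tests

**Proposition 4.2.** *Let $\gamma\in(0,1]$ and $N=2K-1\ge C\gamma^{-6}s^4$, and take $\kappa_1=\kappa_0=0$. There is a piecewise smooth $\kappa:(0,1)\to[1,3]$, depending only on $N$ and $\gamma$, such that*

$$m_{2s}(\mathbf p,\gamma)\ge c\gamma^4s^2\quad\text{for every distribution }\mathbf p.$$

*For this coefficient, $\sum_{q\le N}\mu_q^N\ge c\gamma\sqrt N$.*

*Proof.* We first make every row in a wide frequency band contain one large entry. We then exhibit sparse functions that few tests detect, and use the large entries to cancel those tests.

Put $J=\lceil5616/\gamma^2\rceil$ and $\mathcal Q=\mathbb N\cap[K/J,JK]$. The assumption on $N$ makes $K/(J^3s^4)$ larger than any prescribed absolute constant.

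*Step 1: the coefficient.* Choose a power of two $R$ with $2\sqrt{JK}\le R<4\sqrt{JK}$. Split $[1/2,1]$ into dyadic intervals of length $\lambda=1/(4R)\ge1/K$, grouped in adjacent pairs $I_r,I_r'$ for $r\in[R]$. With $\omega_r=\pi rJK/R$, define

$$\kappa(t)=\begin{cases}2,&t<1/2,\\2+\chi_{I_r}(t)\cos(\omega_rt),&t\in I_r,\\2+\chi_{I_r'}(t)\sin(\omega_rt),&t\in I_r'.\end{cases}$$

Given $q\in\mathcal Q$, let $r=\lceil qR/(JK)\rceil$ and $\Delta=\omega_r-\pi q\in[0,\pi JK/R]$. The product-to-sum formulas give

$$a(\psi_{I_r},\varphi_q)=\sqrt{\frac2\lambda}\left(\frac12\int_{I_r}\cos(\Delta t)\,dt+\epsilon_q\right),\qquad|\epsilon_q|\le\frac8{\pi q}+\frac1{2\pi q}\le\frac{3J}K\le\frac\lambda8.$$

The two error terms come from the constant part of $\kappa$ and from the frequency $\omega_r+\pi q$. The same formula and error bound hold on $I_r'$, with sine in place of cosine.

At the common endpoint of the two intervals, $|\cos(\Delta t)|$ or $|\sin(\Delta t)|$ is at least $1/\sqrt2$. On either interval the phase moves by at most $\Delta\lambda\le\pi/16$. So one of the two integrals has modulus at least $\lambda/2$. Hence there is a trial index $j(q)$, supported in $[1/2,1]$, with

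$$b_{q,j(q)}^2\ge\frac\lambda{32}\ge\frac1{512\sqrt{JK}}\ge\frac{13s^2}K.\tag{15}$$

Summing the bound $1/(512\sqrt{JK})$ over $K/2\le q\le K$ proves the assertion on the coherence.

*Step 2: the sparse functions.* Let $S$ index the $s$ leftmost intervals of length $1/K$, numbered $k=0,\dots,s-1$. They lie in $[0,1/2]$, where $\kappa=2$. By (14),

$$b_{q,k}=A_q\sin\left(\frac{\pi q}K\left(k+\tfrac12\right)\right),\qquad A_q^2\le13\min\{1/K,\,K/q^2\}.$$

In particular, $\sum_qA_q^2\le26$ and $\sum_{q\notin\mathcal Q}A_q^2\le26/J$.

Consider the orthonormal discrete sine basis of $\mathbb R^S$,

$$x_k^{(l)}=\sqrt{2/s}\,\sin\left(\vartheta_l\left(k+\tfrac12\right)\right),\qquad\vartheta_l=\frac{\pi(l+1/2)}s,\qquad l=0,\dots,s-1.$$

Put $y_{q,l}=\langle\mathbf b_q,\mathbf x^{(l)}\rangle$. By orthonormality,

$$\sum_ly_{q,l}^2\le sA_q^2\le\frac{13s}K.\tag{16}$$

Let $\phi_q=\operatorname{dist}(\pi q/K,2\pi\mathbb Z)$. Both numbers $\pi q/K\pm\vartheta_l$ are at distance at least $|\phi_q-\vartheta_l|$ from $2\pi\mathbb Z$. Moreover,

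$$\left|\sum_{k=0}^{s-1}\cos\left(v\left(k+\tfrac12\right)\right)\right|=\left|\frac{\sin(sv)}{2\sin(v/2)}\right|\le\frac\pi{2\operatorname{dist}(v,2\pi\mathbb Z)}.$$

It follows that $y_{q,l}^2\le\pi^2A_q^2/(2s|\phi_q-\vartheta_l|^2)$.

The points $\vartheta_l$ have spacing $\pi/s$. The set $\Lambda_q=\{l:|\phi_q-\vartheta_l|<J\pi/s\}$ therefore has at most $2J$ elements, and

$$\frac1s\sum_{l\notin\Lambda_q}y_{q,l}^2\le A_q^2\sum_{i\ge J}\frac1{i^2}\le\frac{2A_q^2}J.\tag{17}$$

*Step 3: the relaxed constant.* Let $\boldsymbol\sigma\in\ell^1$ be nonnegative. For $q\in\mathcal Q$ and $l\in\Lambda_q$, take $\mathbf h$ with the single entry $-y_{q,l}/b_{q,j(q)}$ at position $j(q)$. It cancels the response, and $\|\mathbf h\|_2^2\le1/s$ by (15) and (16). Thus $\mathcal E_q(S,\mathbf x^{(l)})\le2\sigma_q/s$.

For all other pairs $(q,l)$, use $\mathcal E_q\le y_{q,l}^2$. Averaging over $l$, and using (16) and (17), gives

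$$\alpha_s(\boldsymbol\sigma)^2\le\frac{26}J+\frac{52}J+\frac{4J\|\boldsymbol\sigma\|_1}{s^2}\le\frac{\gamma^2}{72}+\frac{4J\|\boldsymbol\sigma\|_1}{s^2}.$$

Hence $n_s(\mathbf p,\gamma/6)\ge\gamma^2s^2/(288J)$ for every $\mathbf p$. Corollary 3.8, with $\bar\beta=3$, completes the proof. □

For pure diffusion with $1\le\kappa\le3$, we may take $\alpha=1$ and $\beta=3$. Applying Proposition 4.1 at order $2s$, and Proposition 4.2 with $\gamma=1/4$, gives for $N\ge Cs^4$

$$cs^2\le\sup_{1\le\kappa\le3}\ \inf_{\mathbf p}\ m_{2s}(\mathbf p,1/4)\le Cs^2\log^2(eN)\log(es\log(eN)).$$

For the coefficient of Proposition 4.2, every bound proportional to $s\|\boldsymbol\nu^{N,M}\|_1$ with $M\ge N$ is at least of order $s\sqrt N$.

## 5. Conclusions

For independently drawn tests, the relaxed inf-sup constant determines how many are needed for the uniform RISP. This holds for each problem and each distribution, up to two logarithms, the ratio $\bar\beta^2/\gamma^2$, an absolute factor in the RISP constant, and a doubling of the sparsity. The local $a$-coherence is one way to estimate this constant, and it can overestimate the number of tests by a power of $N$.

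Several points remain open. We have not optimized the dependence on $\delta$ in (9). The program (13) is convex, but we give no efficient method to evaluate its constraint. The recovery estimate concerns exact sparse minimizers, and a corresponding characterization for greedy or $\ell^1$ solvers would need further work. Finally, our lower bounds concern the uniform RISP. They do not exclude the recovery of a single fixed solution from fewer tests.
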